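# $\mathcal X$-Armed Bandits: Optimal Rates for CVaR and Other Coherent Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StoROO algorithm of Torossian, Garivier and Picheny optimizes a risk of a stochastic black box with simple regret of order $(\log T/T)^{1/(d+\alpha)}$. Here $d$ is the near-optimality dimension, and the risk at one point can be estimated at rate $n^{-1/\alpha}$. We show that the two exponents need not add up. Our algorithm, LaRO, cuts the risk into layers and estimates the expensive layers on coarse cells only. Its generic guarantee contains the rate of StoROO. For every law-invariant coherent risk it replaces $d+\alpha$ by $\max(d+2,\alpha)$, provided that the output law, and not only its risk, is smooth at the optimum. We prove matching lower bounds. They determine, up to logarithms, the minimax regret of every such risk for bounded outputs, and of the CVaR for heavy-tailed outputs.

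## 1. Introduction

When queried at $x\in\mathcal X=[0,1]^D$, a stochastic black box returns an independent draw $Y_x=\Phi(x,\omega)$ from an unknown law $P_x$. The objective is $g(x)=\psi(P_x)$ for a known functional $\psi$, and it reaches its maximum $g^*$ at a point $x^*$. After $T$ sequential queries the forecaster recommends a point $x_T$ and suffers the simple regret $r_T=g^*-g(x_T)$.

When $\psi$ is the mean, Zooming (Kleinberg et al., 2008), HOO (Bubeck et al., 2011) and StoOO (Munos, 2014) reach the rate $T^{-1/(d+2)}$ up to logarithms. Grill et al. (2015) and Bartlett et al. (2019) do so without knowing the smoothness. For Lipschitz means, Zhao (2026) gives nearly matching instance-dependent bounds.

A risk-averse user needs other functionals. Torossian et al. (2019) proved that if $\psi$ has confidence intervals of width of order $n^{-1/\alpha}$, then with probability $1-\eta$ their algorithm StoROO satisfies
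$$r_T\le c\,(L/T)^{1/s},\qquad L=\log(2T/\eta),\tag{1}$$
with $s=d+\alpha$. The same sum appears for heavy-tailed means (Lu et al., 2019) and for deterministic evaluation errors (Feng et al., 2023). To our knowledge it is the best exponent available for general risks. It comes from examining $\epsilon^{-d}$ cells with $\epsilon^{-\alpha}$ observations each.

For a coherent risk, an exponent $\alpha>2$ is always caused by rare outcomes. These are costly to observe, but they carry little weight. If the law varies smoothly, their contribution varies slowly, and one estimate of the tail can serve a large cell. We turn this into an algorithm, Layered Risk Optimization (LaRO). It needs the law to be smooth at $x^*$ only, in a Wasserstein distance $W_q$. Three of the resulting exponents follow.

| Risk | Outputs | Smoothness | $s$ for StoROO | $s$ for LaRO |
|---|---|---|---|---|
| any coherent risk | bounded | $W_\infty$ | $d+\alpha$ | $\max(d+2,\alpha)$ |
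| CVaR | moment $p\in(1,2)$ | $W_p$ | $d+\frac p{p-1}$ | $\max(d+2,\frac p{p-1})$ |
| CVaR | moment $p\in(1,2)$ | $W_\infty$ | $d+\frac p{p-1}$ | $\max(d+2,1+\frac2p)$ |

We first analyze LaRO for a generic functional. We then treat coherent risks and the CVaR, with matching lower bounds. The gain uses an assumption that StoROO does not make, and some such assumption is unavoidable. We show that $d+\alpha$ is optimal when only $g$ is smooth, and that it remains optimal for quantiles even when the law is smooth.

Several ingredients have earlier sources. Spreading accuracy over scales is the principle of multilevel Monte Carlo (Giles, 2008), and sharing tail information between sites is classical in hydrology (Hosking and Wallis, 1997). Our aggregation rule adapts the metric median of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). Our selection step is a knockout tournament, as in Feige et al. (1994). The profile of Section 4 is the fundamental function of the risk (see Fröhlich and Williamson, 2024).

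## 2. Problem setup

### 2.1 Hierarchical partitioning

We use the sup norm and write $\ell(x,y)=\beta\|x-y\|^\gamma$, with $\beta,\gamma>0$ known. The cells of depth $h$ are the dyadic cubes of side $2^{-h}$, and each has $K=2^D$ children. Two points of the same cell of depth $h$ satisfy
$$\ell(x,y)\le u_h:=\beta2^{-\gamma h}.$$
We fix a nested sequence of cells containing $x^*$ and call them the *optimal cells*.

The letter $c$ denotes positive constants that may change from line to line. They depend on the parameters in the assumptions, but never on $T$, $\eta$ or the instance.

### 2.2 Regularity assumptions and noise

We keep the two assumptions on $g$ used for StoROO:
$$g(x)\ge g^*-\ell(x,x^*)\quad\text{for all }x,\tag{2}$$
$$\{x:g(x)\ge g^*-u\}\ \text{ is covered by } Cu^{-d}\ \ \ell\text{-balls of radius }u,\ \text{ for all }u\in(0,1].\tag{3}$$
Using packings in (3) would only change $C$. Since (3) always holds with $d=D/\gamma$, we assume $0\le d\le D/\gamma$. The algorithm knows neither $C$ nor $d$.

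Applied to a single node, the *safe constants* of Torossian et al. (2019) express the following property.

**Definition 1.** The functional $\psi$ has *safe exponent* $\alpha$ on a set of laws if there are $\theta\ge2$ and $\kappa>0$ such that the following holds for all $e,v\in(0,1)$. From $n\ge\log(\theta/v)(\kappa/e)^\alpha$ draws of any law $P$ in the set, one can estimate $\psi(P)$ within $e$ with probability at least $1-v$.

Let $Q_x(t)=\inf\{y:\mathbb P(Y_x>y)\le t\}$, $t\in(0,1)$, be the upper quantile function. From Section 4 on we also assume, for some $q\in[1,\infty]$, that
$$W_q(P_x,P_{x^*}):=\|Q_x-Q_{x^*}\|_{L^q(0,1)}\le\ell(x,x^*)\quad\text{for all }x.\tag{4}$$
This holds if $\|\Phi(x,\cdot)-\Phi(x^*,\cdot)\|_{L^q}\le\ell(x,x^*)$. For $q=\infty$, it is the sufficient condition that Torossian et al. propose for quantiles, required here only for the pairs $(x,x^*)$. The map $x\mapsto P_x$ may be discontinuous at every other point.

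## 3. Layered Risk Optimization

### 3.1 The LaRO algorithm

LaRO describes a law by a sequence of features. Later features may be harder to estimate, but they vary less.

**Definition 2.** Let $\alpha_0>0$, $\sigma\in[0,1]$, $B\ge1$, and $\kappa_j\ge1$ for $j\ge0$. A *system of layers* with these parameters consists of features $z_j(x)$, with values in spaces with seminorms $|\cdot|_j$, and of known maps $\Psi_J$, $J\ge0$, such that for all $x$:

**(a)** $|\Psi_J(z_0,\dots,z_J)-\Psi_J(z'_0,\dots,z'_J)|\le\sum_{j\le J}|z_j-z_j'|_j$. Moreover $g_J(x):=\Psi_J(z_0(x),\dots,z_J(x))$ satisfies $|g(x)-g_J(x)-o_J|\le B2^{-J}$, for a possibly unknown offset $o_J$ that does not depend on $x$.

**(b)** For $j\ge1$, $\ |z_j(x)-z_j(x^*)|_j\le B2^{-\sigma j}\ell(x,x^*)$.

**(c)** For all $e,v\in(0,1)$, one can estimate $z_j(x)$ within $e$, with probability at least $1-v$, from $\lceil\kappa_j(2^jev)^{-\alpha_0}\rceil$ queries at $x$.

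The algorithm works in stages $H=0,1,\dots$ Stage $H$ starts from a set $A_H$ of centers of cells of depth $H$, called *active points*. It uses $J=\lceil\gamma H\rceil$, $\epsilon_H=2^{-J}$ and, for $0\le j\le J$,
$$v_j=\frac1{64K(1+\min\{j,J-j\})^2},\quad e_j=v_j\epsilon_H,\quad m_j=\Big\lceil\frac{3L}{v_j}\Big\rceil,\quad n_j=\big\lceil\kappa_j(2^je_jv_j)^{-\alpha_0}\big\rceil.$$
Note that $\beta\epsilon_H\le u_H\le2\beta\epsilon_H$ and $\sum_jv_j\le1/(16K)$.

Each layer is given a depth. We set $h_0=H$. For $j\ge1$, $h_j$ is the least $h\in\{0,\dots,H\}$ with $B2^{-\sigma j}u_h\le e_j$, or $H$ if there is none. A *$j$-group* is the set of active points in a cell of depth $h_j$, when this set is not empty.

Away from $x^*$, the members of a group may have very different features. The following routine estimates a common value and tests whether there is one.

> **Consensus$(j,G)$.** Draw $m_j$ points independently and uniformly from $G$. At each of them, estimate $z_j$ from $n_j$ new queries. An estimate *qualifies* if at most $2v_jm_j$ of the estimates are farther than $6e_j$ from it. Return the first qualifying estimate, or *fail* if there is none.

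Shared features can still give a few bad points a very high score. So the highest score cannot serve as a benchmark, and we obtain one from a tournament.

> **Algorithm LaRO.** Start with $A_0$ consisting of the center of $\mathcal X$. At stage $H$:
>
> 1. **Share.** Call Consensus$(j,G)$ for every $j\le J$ and every $j$-group $G$. Then discard the points that belong to a failed group. Each remaining point $x$ holds the vector of the outputs of its $J+1$ groups. Let $S(x)$ be the value of $\Psi_J$ on this vector.
> 2. **Select.** The remaining points enter a tournament with copies of their vectors, scored by $\Psi_J$. For $h=H,\dots,0$, keep in each cell of depth $h$ only one contestant $x$ of highest current score. For every $j$ with $h_j=h$, replace its $j$-th entry by Consensus$(j,\{x\})$, unless the call fails. Let $\hat x_H$ be the winner and $\hat S$ its final score.
> 3. **Expand.** Split the cells of the points of step 1 that satisfy $S(x)\ge\hat S-u_H-(2B+1)\epsilon_H$. The centers of their children form $A_{H+1}$.
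>
> Stop when the next call would exceed the budget, or when no point is left. Return the winner of the last completed stage, or the center of $\mathcal X$ if there is none.

### 3.2 Analysis of the algorithm

We first control the routine, then show that a stage keeps the optimal cell and few others, and finally count the queries. All proofs are in the Appendix.

**Proposition 3.** There is an event $\mathcal A_\eta$ of probability at least $1-\eta$ on which every call Consensus$(j,G)$ has the following two properties.

(i) If all the features $z_j(x)$, $x\in G$, are within $2e_j$ of some $z$, then the call succeeds and its output is within $9e_j$ of $z$.

(ii) If the call succeeds, at most $8v_j|G|$ points of $G$ have a feature farther than $7e_j$ from the output.

**Proposition 4.** Assume (2) and (3). On $\mathcal A_\eta$, every completed stage $H$ splits the optimal cell and satisfies
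$$g^*-g(\hat x_H)\le c\,\epsilon_H,\qquad|A_{H+1}|\le c\,u_{H+1}^{-d}.$$

**Proposition 5.** Assume (2) and (3), and let $k=2(d+2\alpha_0+1)$. On $\mathcal A_\eta$, the number of queries needed to complete stage $H$ is at most
$$cL\sum_{j=0}^J(1+\min\{j,J-j\})^k\,\kappa_j\,2^{(J-j)\alpha_0}\,2^{(J-\sigma j)d}.$$

In both propositions, $c$ depends only on $(D,\beta,\gamma,C,d,B,\alpha_0)$. The last factor in the sum counts the $j$-groups, and its decrease with $j$ is the source of the gain.

**Theorem 6.** Assume (2) and (3), and run LaRO with layers such that $\kappa_j\le\bar\kappa\,2^{\alpha_1j}$ for some $\bar\kappa$ and $\alpha_1\ge0$. Let
$$s=\max\{d+\alpha_0,\ \alpha_1+(1-\sigma)d\}.$$
If the two terms differ, then $r_T\le c(L/T)^{1/s}$ with probability at least $1-\eta$. In all cases this holds with an extra factor $(\log2T)^{(k+1)/s}$, and $c$ then does not depend on $\sigma$.

We call *critical* the case where the two terms are equal.

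**Remark.** Theorem 6 contains the rate of StoROO, under the same assumptions. If $\psi$ has safe exponent $\alpha$, take $z_0=g$, $z_j=0$ for $j\ge1$, and $\Psi_J=z_0$. Since $\log(\theta/v)\le cv^{-\alpha}$, these are layers with $\alpha_0=\alpha$, $\alpha_1=0$ and $\sigma=1$. The case is not critical, and $s=d+\alpha$.

## 4. Optimizing coherent risks

The output is now a nonnegative loss. For $1<p\le\infty$, let $\mathcal M_p$ be the set of laws of losses with $\|Y\|_{L^p}\le1$, and assume that every $P_x$ lies in $\mathcal M_p$. The case $p=\infty$ corresponds to outputs in $[0,1]$. We maximize $g(x)=-\rho(P_x)$, where
$$\rho(P_x)=\sup_{\phi\in\mathcal S}\int_0^1Q_x(t)\phi(t)\,dt$$
and $\mathcal S$ is a nonempty set of nonincreasing probability densities on $(0,1)$. This is the representation of law-invariant coherent risks of Kusuoka (2001), and we take it as the definition of a *coherent risk*.

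The *profile* of $\rho$ is the risk of a Bernoulli loss:
$$\chi(t)=\rho(\mathrm{Ber}(t))=\sup_{\phi\in\mathcal S}\int_0^t\phi .$$
It is nondecreasing and $\chi(t)/t$ is nonincreasing, so $\chi$ is continuous on $(0,1]$. Also $\chi(1)=1$, and $\phi(t)\le\chi(t)/t$ for all $\phi\in\mathcal S$.

### 4.1 Layers and regret analysis

The mere existence of confidence intervals limits the weight that a coherent risk can give to rare outcomes.

**Proposition 7.** If $\rho$ has safe exponent $\alpha$ on $\mathcal M_p$, then for some $A\ge1$,
$$\chi(t)\le A\,t^{1/\alpha+1/p}\quad\text{for all }t\in(0,1].\tag{5}$$
For $\alpha>2$ the converse holds.

For example, consider the mean-semideviation $\mathbb EY+\|(Y-\mathbb EY)_+\|_{L^\alpha}$ and the proportional hazards risk $\int_0^\infty\mathbb P(Y>y)^{1/\alpha}dy$. Their profiles are $t+(1-t)t^{1/\alpha}$ and $t^{1/\alpha}$. For $\alpha>2$, their best safe exponent on $\mathcal M_\infty$ is therefore $\alpha$.

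To build layers, choose $1=\pi_0>\pi_1>\dots>0$ and let $z_j(x)$ be the restriction of $Q_x$ to $I_j=(\pi_{j+1},\pi_j)$. Define
$$|f|_j=\sup_{\phi\in\mathcal S}\int_{I_j}|f|\phi,\qquad\Psi_J(f_0,\dots,f_J)=-\sup_{\phi\in\mathcal S}\sum_{j\le J}\int_{I_j}f_j\phi.$$
The Lipschitz property in Definition 2(a) is immediate. We estimate $z_j(x)$ by the empirical upper quantile function of $n$ draws, truncated at $\pi_{j+1}^{-1/p}$, and denote this estimate by $\hat z_j$.

**Proposition 8.** For all $x$, $J$ and $j$,

(i) $|g(x)-g_J(x)|\le\sup_{\phi\in\mathcal S}\int_0^{\pi_{J+1}}t^{-1/p}\phi(t)\,dt$;

(ii) $|z_j(x)-z_j(x^*)|_j\le\chi(\pi_j)\,\pi_{j+1}^{-1/q}\,W_q(P_x,P_{x^*})$;

(iii) $\mathbb E|\hat z_j-z_j(x)|_j\le2\chi(\pi_j)\,\pi_{j+1}^{-1/p}\,(n\pi_{j+1})^{-1/2}$.

By Markov's inequality, Definition 2(c) thus holds with $\alpha_0=2$ whenever
$$\kappa_j\ge4^{j+1}\chi(\pi_j)^2\pi_{j+1}^{-1-2/p}.\tag{6}$$
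Combining this with Theorem 6 gives our main result.

**Theorem 9.** Let $\rho$ be a coherent risk with safe exponent $\alpha$ on $\mathcal M_p$, or more generally one that satisfies (5). Assume (2), (3) and (4), with $\lambda:=\alpha(1/q-1/p)\in[0,1]$. Then, with probability at least $1-\eta$, LaRO satisfies
$$r_T\le c\Big[\frac{\log(2T/\eta)}T\Big]^{1/s},\qquad s=\max\{d+2,\ \alpha+\lambda d\},$$
up to a power of $\log2T$ in the critical case. In particular, $s=\max\{d+2,\alpha\}$ when $q=p$.

This improves (1) by a power of $T$ whenever $\alpha>2$, $d>0$ and $\lambda<1$. When $q=p$, the cost of optimizing the risk is that of optimizing a light-tailed mean *plus* that of estimating the risk at a single point.

**Remark.** A user with safe exponent $\alpha$ need not trust (4). Spend a third of the budget on the one-layer version of LaRO, a third on the layered version, and the rest on comparing their two answers. The comparison adds $c(L/T)^{1/\alpha}$ to the regret, which both bounds absorb. The resulting procedure has the rate of StoROO under (2) and (3), and that of Theorem 9 if (4) also holds.

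If $q$ is unknown, do the same over a grid of values of $\sigma$ with step at most $1/\log2T$. Rounding $\sigma$ down keeps the layers valid and increases $s$ by at most $d/\log2T$, so only logarithmic factors are lost.

For bounded losses, no power law is needed. Define
$$\mathcal R(n)=\sup_{0<t\le1}\chi(t)\min\big\{1,(nt)^{-1/(d+2)}\big\}.$$

**Theorem 10.** Let $p=q=\infty$, assume (2), (3) and (4), and let $\rho$ be any coherent risk with $\chi(0+)=0$. With probability at least $1-\eta$, LaRO satisfies
$$r_T\le c\,(\log2T)^{c}\,\mathcal R(T/L),$$
where $c$ does not depend on $\rho$.

### 4.2 Lower bounds

Let $\mathcal G_{p,q}$ be the set of instances with laws in $\mathcal M_p$ that satisfy (2), (3) and (4). In all lower bounds, the constant $C$ in (3) is assumed to exceed some $C_0(D,\beta,\gamma)$.

**Theorem 11.** The following holds for every algorithm with budget $T$.

(a) Suppose that $\chi(t)/t^a$ is bounded above and away from zero, with $a>1/p$ and $a\ge1/q$. Let
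$$s=d+2+\frac{\big(1+2/p-2a-d(a-1/q)\big)_+}{a-1/\max\{p,q\}}.\tag{7}$$
For every $\epsilon\le1/c$, some instance of $\mathcal G_{p,q}$ has $\mathbb P(r_T\ge\epsilon)\ge\frac14e^{-cT\epsilon^s}$.

(b) For every coherent risk and every $n\ge2$, some instance of $\mathcal G_{\infty,\infty}$ has $\mathbb P(r_T\ge\mathcal R(n)/c)\ge\frac14e^{-cT/n}$, where $c$ does not depend on $\rho$.

For $a=1/\alpha+1/p$ and $q\le p$, the exponent (7) equals that of Theorem 9. For such profiles, Theorem 9 is therefore optimal up to logarithms. It is optimal up to a constant when $\eta=1/T$ and the case is not critical.

At $q=1/a$, the exponent (7) is $d+\max\{2,\alpha\}$. So the exponent of StoROO cannot be improved if (4) is dropped, or holds only for some $q\le1/a$.

Part (b) and Theorem 10 identify $\mathcal R(T)$ as the minimax regret for bounded losses, up to logarithms. If $\chi(0+)>0$, part (b) shows that the minimax regret does not tend to zero.

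## 5. Optimizing CVaR

The CVaR of level $\tau\in[0,1)$ corresponds to the single density $\phi=\mathbb 1_{(0,1-\tau)}/(1-\tau)$. Its profile is $\min\{1,t/(1-\tau)\}$, and $\tau=0$ gives the mean.

For bounded losses, Theorems 10 and 11 show that a small regret $\epsilon$ requires a budget of order $(1-\tau)^{-1}\epsilon^{-d-2}$, up to logarithms. The CVaR bound of Torossian et al. has $(1-\tau)^{-2}$, although the sharper pointwise intervals of Wang and Gao (2010) would also correct this factor.

The exponent itself changes for heavy tails. For $1<p<2$, Proposition 7 shows that the best safe exponent is $p/(p-1)$. So (1) holds with $s=d+p/(p-1)$, which tends to infinity as $p\to1$.

**Theorem 12.** Let $1<p<2$, $1\le q\le\infty$ and
$$s=d+2+\frac{\big(2/p-1-d(1-1/q)\big)_+}{1-1/\max\{p,q\}}.$$
On $\mathcal G_{p,q}$, LaRO minimizes the CVaR with regret $r_T\le c(L/T)^{1/s}$ with probability at least $1-\eta$, up to a power of $\log2T$ when $2/p-1=d(1-1/q)$. No algorithm achieves a smaller $s$.

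The case $q=p$ covers heteroscedastic losses $\mu_0(x)+\mu_1(x)\zeta$, with $\zeta\in L^p$ and with $\mu_0,\mu_1$ Hölder at $x^*$. For $q=\infty$ we get $s=\max\{d+2,1+2/p\}$, so heavy tails leave the rate unchanged once $d\ge1$.

Optimizing can then be faster than estimating. With $p=6/5$, $q=\infty$ and $d=1$, and ignoring logarithms, the CVaR at one point is estimated at rate $T^{-1/6}$. StoROO guarantees $T^{-1/7}$, and LaRO guarantees $T^{-1/3}$.

## 6. Optimizing quantiles

Quantiles are not coherent, and they show that Theorem 9 does not extend to all functionals. Fix $\tau\in(0,1)$ and $\alpha\ge2$, and let $c_\tau=\min\{\tau,1-\tau\}/2$. Consider the laws on $[0,1]$ whose distribution function $F$ and $\tau$-quantile $\xi$ satisfy
$$F(\xi-t)\le\tau-c_\tau t^{\alpha/2},\qquad F(\xi+t)\ge\tau+c_\tau t^{\alpha/2}\qquad(0<t\le1).$$
By Hoeffding's inequality, the quantile has safe exponent $\alpha$ on this set.

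**Proposition 13.** Let $g$ be the $\tau$-quantile. For every algorithm and every $\epsilon\le1/c$, some instance with laws in this set satisfies (2), (3) and (4) with $q=\infty$, and has $\mathbb P(r_T\ge\epsilon)\ge\frac14e^{-cT\epsilon^{d+\alpha}}$.

## 7. Conclusion

The exponent $d+\alpha$ is the right one when only the objective is smooth. When the risk is coherent and the law is smooth at the optimum, the costs of searching and of estimating add instead of multiplying. The order of the Wasserstein distance interpolates between the two situations.

Some questions remain. Our logarithmic factors are not optimized, notably in the critical case. LaRO takes the smoothness and tail parameters as inputs, and we have not studied its numerical behavior.

## Appendix

### A.1 Proofs for the generic analysis of LaRO

**Proof of Proposition 3.** Consider one call, condition on the past, and drop the index $j$. Call an estimate *accurate* if it is within $e$ of the feature of the point at which it was computed. The $m$ pairs (point, estimate) are i.i.d. Given its point, an estimate is accurate with probability at least $1-v$.

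By Chernoff's bound, more than $2vm$ estimates are inaccurate with probability at most $e^{-vm/3}$. Suppose that this does not happen, and that all features are within $2e$ of $z$. The accurate estimates are then within $3e$ of $z$, so they all qualify. Since $4v<1$, any qualifying estimate is within $6e$ of an accurate one, hence within $9e$ of $z$. This gives (i).

For (ii), condition on the $i$-th estimate, and suppose that more than $8v|G|$ features are farther than $7e$ from it. Each other estimate is then farther than $6e$ from it with probability at least $8v(1-v)\ge6v$, independently. The number of such estimates has mean at least $6v(m-1)\ge4vm$. By Chernoff's bound, the $i$-th estimate qualifies with probability at most $e^{-vm/2}$.

A union bound over $i$ shows that the call violates (i) or (ii) with conditional probability at most $2me^{-vm/3}\le m\eta/T$. A call uses at least $m$ queries, so these bounds add up to at most $\eta$ on every run. ∎

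**Proof of Proposition 4.** We argue by induction, assuming that the center $\bar x$ of the optimal cell of depth $H$ is active. Write $\epsilon=\epsilon_H$, $E=\sum_je_j\le\epsilon/32$ and $\omega=u_H+2B\epsilon$. By (2) and Definition 2(a),
$$\big|(g^*-g(x))-(g_J(\bar x)-g_J(x))\big|\le\omega\quad\text{for all }x.\tag{8}$$

*Sharing.* Every $x$ in the $j$-group of $\bar x$ satisfies
$$|z_j(x)-z_j(\bar x)|_j\le2e_j.\tag{9}$$
Indeed, if $h_j=H$ then $x=\bar x$. Otherwise Definition 2(b) puts both features within $B2^{-\sigma j}u_{h_j}\le e_j$ of $z_j(x^*)$. By Proposition 3(i), $\bar x$ is not discarded and $S(\bar x)\ge g_J(\bar x)-9E$.

*Selection.* Let $y_h$ be the contestant kept in the optimal cell of depth $h$, so that $y_H=\bar x$. For $h<H$, the score of $y_h$ before the replacements at depth $h$ is at least the current score of $y_{h+1}$.

If $h_j=h$, then $y_h$ lies in the $j$-group of $\bar x$. By (9) and Proposition 3(i), its old and new $j$-th entries are both within $9e_j$ of $z_j(\bar x)$. The replacement therefore lowers its score by at most $18e_j$. Each layer is replaced at exactly one depth, so
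$$\hat S\ge S(\bar x)-18E\ge g_J(\bar x)-27E.\tag{10}$$
The winner was kept at every depth, so all its entries were measured at the winner itself. Hence
$$\hat S\le g_J(\hat x_H)+9E.\tag{11}$$
Together, (8), (10) and (11) give $g^*-g(\hat x_H)\le36E+\omega\le c\epsilon$.

*Expansion.* The threshold of step 3 is $\hat S-\omega-\epsilon$. By (8), $g_J(\hat x_H)\le g_J(\bar x)+\omega$. So (11) gives $\hat S\le S(\bar x)+\omega+18E$, and the optimal cell is split.

Call a point of step 1 *atypical* if, for some $j$, its $j$-th entry is farther than $7e_j$ from its own feature. By Proposition 3(ii), there are at most $8\sum_jv_j|A_H|\le|A_H|/(2K)$ atypical points. Any other point $x$ whose cell is split satisfies, by (10),
$$g_J(x)\ge S(x)-7E\ge g_J(\bar x)-34E-\omega-\epsilon.$$
By (8), it has $g^*-g(x)\le cu_H$.

An $\ell$-ball of radius $cu_H$ contains a bounded number of centers of depth $H$. By (3), there are thus at most $cu_H^{-d}$ such points. (If $cu_H>1$, then $H$ is bounded and this is trivial.) It follows that
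$$|A_{H+1}|\le\tfrac12|A_H|+cu_H^{-d}.$$
Since $|A_0|=1$ and $u_H^{-d}$ is nondecreasing, the bound on $|A_{H+1}|$ follows. ∎

**Proof of Proposition 5.** We claim that $u_{h_j}\ge2^{\sigma j}e_j/c$. For $j=0$ this follows from $u_H\ge\beta\epsilon_H$. For $h_j=0$ it follows from $2^{\sigma j}e_j\le1$. In the remaining cases, the definition of $h_j$ gives $B2^{-\sigma j}u_{h_j-1}>e_j$, and $u_{h_j}=2^{-\gamma}u_{h_j-1}$.

The cell that defines a $j$-group had its center in $A_{h_j}$. By Proposition 4, applied to the earlier stages, the number of $j$-groups is at most
$$cu_{h_j}^{-d}\le c\,v_j^{-d}2^{(J-\sigma j)d}.$$
Each group causes one call in step 1 and at most one in step 2. A call costs
$$m_jn_j\le cL\,v_j^{-1-2\alpha_0}\kappa_j2^{(J-j)\alpha_0}$$
queries. Multiplying and summing over $j$ gives the result. ∎

**Proof of Theorem 6.** Work on $\mathcal A_\eta$, and let $H$ be the first stage that is not completed. Then
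$$r_T\le c\epsilon_H\qquad\text{and}\qquad1+\lceil\gamma H\rceil\le c\log2T.\tag{12}$$
For $H=0$ this holds because $r_T\le\beta$. For $H\ge1$, the first bound is Proposition 4 at stage $H-1$. The second holds because that stage used at least $\epsilon_{H-1}^{-\alpha_0}$ queries.

Let $\nu=\alpha_1-\alpha_0-\sigma d$, so that $s=d+\alpha_0+\nu_+$. By Proposition 5, a stage costs at most
$$cL\,2^{J(d+\alpha_0)}\sum_{j=0}^J(1+\min\{j,J-j\})^k2^{\nu j}.$$
The sum is at most $c$ if $\nu<0$, and at most $c2^{\nu J}$ if $\nu>0$. It is always at most $(1+J)^{k+1}2^{\nu_+J}$.

The stages $0,\dots,H$ together need more than $T$ queries. Summing a geometric series gives $T<cL\epsilon_H^{-s}$ when $\nu\ne0$, and $T<cL(\log2T)^{k+1}\epsilon_H^{-s}$ in all cases. We conclude with (12). ∎

### A.2 Proofs of the upper bounds for coherent risks and CVaR

**Proof of Proposition 8.** Markov's inequality gives $0\le Q_x(t)\le t^{-1/p}$, which proves (i).

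On $I_j$ we have $\phi(t)\le\chi(\pi_j)/t\le\chi(\pi_j)/\pi_{j+1}$, and also $\int_{I_j}\phi\le\chi(\pi_j)$. Hölder's inequality for the measure $\phi\,dt$ gives
$$\int_{I_j}|Q_x-Q_{x^*}|\phi\le W_q(P_x,P_{x^*})\Big(\frac{\chi(\pi_j)}{\pi_{j+1}}\Big)^{1/q}\chi(\pi_j)^{1-1/q},$$
which is (ii).

For (iii), let $M=\pi_{j+1}^{-1/p}$, and let $\bar F$ and $\bar F_n$ be the true and empirical survival functions. Recall that $Q_x(t)>y$ if and only if $\bar F(y)>t$. Since $Q_x\le M$ on $I_j$, for $t\in I_j$ we have
$$|\hat z_j(t)-Q_x(t)|=\int_0^M\big|\mathbb 1\{\bar F_n(y)>t\}-\mathbb 1\{\bar F(y)>t\}\big|\,dy.$$
On $I_j$ we also have $\phi(t)\le\chi(\pi_j)(\pi_{j+1}t)^{-1/2}$. Integrating first in $t$ gives
$$|\hat z_j-z_j(x)|_j\le\frac{2\chi(\pi_j)}{\sqrt{\pi_{j+1}}}\int_0^M\Big|\sqrt{\bar F_n(y)}-\sqrt{\bar F(y)}\Big|\,dy.$$
If $\bar F(y)=0$, the integrand vanishes almost surely. Otherwise its mean is at most $\mathbb E|\bar F_n(y)-\bar F(y)|/\sqrt{\bar F(y)}\le n^{-1/2}$. ∎

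**Proof of Proposition 7.** For small $t$, let $n=\lfloor1/(4t)\rfloor$ and $e=\kappa(\log(4\theta)/n)^{1/\alpha}<1$. The losses $0$ and $t^{-1/p}\mathrm{Ber}(t)$ have laws in $\mathcal M_p$, and their risks are $0$ and $t^{-1/p}\chi(t)$. Their $n$-samples are at total variation distance at most $1/4$.

By Definition 1, one estimator is within $e$ of the risk with probability at least $3/4$ under both laws. This forces $t^{-1/p}\chi(t)\le2e\le ct^{1/\alpha}$. For $t$ bounded away from zero, (5) follows from $\chi\le1$.

Conversely, assume (5) and take $\pi_j=2^{-\alpha j}$. Using $\phi(t)\le\chi(t)/t$, Proposition 8 gives, for any $\alpha>0$,
$$|g-g_J|\le A\alpha2^{-J-1},\qquad\mathbb E|\hat z_j-z_j|_j\le c\,2^{(\alpha/2-1)j}n^{-1/2}.\tag{13}$$
If $\alpha>2$, choose $2^J$ of order $n^{1/\alpha}$. Then $\Psi_J(\hat z_0,\dots,\hat z_J)$ has mean error at most $cn^{-1/\alpha}$. The median of $\lceil c\log(2/v)\rceil$ independent copies satisfies Definition 1. ∎

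**Proof of Theorem 9.** By Proposition 7 we may assume (5). Take $\pi_j=2^{-\alpha j}$ and $B=A2^\alpha$. Definition 2(a) holds with $o_J=0$, by (13). By Proposition 8(ii) and (4),
$$|z_j(x)-z_j(x^*)|_j\le A2^{\alpha}2^{-j}\pi_j^{1/p-1/q}\ell(x,x^*)=B2^{-(1-\lambda)j}\ell(x,x^*),$$
so (b) holds with $\sigma=1-\lambda$. Finally, (6) holds with $\kappa_j=4A^22^{\alpha(1+2/p)}2^{\alpha j}$. Apply Theorem 6 with $\alpha_0=2$ and $\alpha_1=\alpha$. ∎

**Proof of Theorem 10.** Take $\pi_0=1$ and choose $\pi_j$ with $\chi(\pi_j)=2^{-j}$. By Proposition 8 and (6), these are layers with $B=1$, $\sigma=1$, $\alpha_0=2$ and $\kappa_j=4/\pi_{j+1}$.

Let $n=T/L$, and let $H$ be the first incomplete stage. The bounds (12) still hold. If $\epsilon_H\le2\mathcal R(n)$, we are done.

Otherwise, every layer $j$ used up to stage $H$ has $\chi(\pi_{j+1})=2^{-j-1}>\mathcal R(n)$. The definition of $\mathcal R$ then forces $2^{-j-1}(n\pi_{j+1})^{-1/(d+2)}\le\mathcal R(n)$, that is,
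$$\kappa_j2^{-j(d+2)}\le c\,n\,\mathcal R(n)^{d+2}.$$
Summing the bound of Proposition 5 over the stages gives
$$T<cLn(\log2T)^{k+1}\big(\mathcal R(n)/\epsilon_H\big)^{d+2}.$$
Since $Ln=T$, this bounds $\epsilon_H$ as required. ∎

**Proof of Theorem 12.** For $q\le p$, apply Theorem 9 with $\alpha=p/(p-1)$.

For $q>p$, let $q'=(1-1/q)^{-1}$ and $\pi_j=2^{-q'j}$. There is a single density $\phi\le1/(1-\tau)$, so
$$g(x)-g_J(x)=-\int_0^{\pi_{J+1}}Q_x\phi.$$
Let $o_J$ be the value of this expression at $x^*$. By Hölder's inequality and (4),
$$|g(x)-g_J(x)-o_J|\le\frac{\beta\,\pi_{J+1}^{1/q'}}{1-\tau}\le c2^{-J}.$$
Since $\chi(t)\le t/(1-\tau)$, Proposition 8(ii) gives $\sigma=1$, and (6) allows $\alpha_1=2+q'(2/p-1)$. Theorem 6 yields the exponent $\max\{d+2,\alpha_1\}$, which equals $s$.

Optimality is Theorem 11(a) with $a=1$. ∎

### A.3 Proofs of the lower bounds

All our hard instances hide the optimum at one point of a finite set.

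**Lemma 14.** Let $0<w\le1/4$. There is a set $\Gamma\subset\mathcal X$ with at least two points such that the open balls $U_z$ of radius $w$ around its points are disjoint. With
$$b(x)=\tfrac12\min\{1,\beta\}\operatorname{dist}(x,\Gamma)^\gamma,$$
it has the following properties.

(i) Every objective with $g^*-g\ge b$ satisfies (3), with $C=C_0(D,\beta,\gamma)$.

(ii) Let $(P^0_x)$ and $(P_x^z)$, $z\in\Gamma$, be instances. Suppose that $P_x^z=P^0_x$ outside $U_z$, and that $\mathrm{KL}(P_x^0,P_x^z)\le I$ on $U_z$. Then for every algorithm, some $z$ satisfies
$$\mathbb P_z(x_T\notin U_z)\ge\tfrac14\exp(-cTIw^{\gamma d}).$$

**Proof.** Let $\mu=\gamma d/D\in[0,1]$. Call an integer $i\ge1$ *free* if $i=1$ or $\lfloor\mu i\rfloor>\lfloor\mu(i-1)\rfloor$. The number of free integers up to $m$ is within $1$ of $\mu m$.

Choose $i_0\ge1$ with $2w\le2^{-i_0}<4w$. Let $\Gamma$ consist of the points whose coordinates have nonzero binary digits only at free positions $i\le i_0$. This set is $2w$-separated and has $N\ge\max\{2,w^{-\gamma d}/c\}$ points. For every $m\ge0$, it is covered by $c2^{\gamma dm}$ cubes of side $2^{-m}$.

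The set $\{b\le u\}$ lies within distance $cu^{1/\gamma}$ of $\Gamma$. Taking $2^{-m}$ of order $u^{1/\gamma}$ proves (i).

For (ii), at most one $z$ has $\mathbb P_0(x_T\in U_z)>1/2$. Among the others, some $U_z$ receives at most $2T/N$ queries in expectation under $\mathbb P_0$. We apply the chain rule and the data-processing inequality, as in Kaufmann et al. (2016). Since the binary relative entropy satisfies $\mathrm{kl}(y,y')\ge y\log(1/y')-\log2$, we get
$$\tfrac12\log\frac1{\mathbb P_z(x_T\notin U_z)}-\log2\le\frac{2TI}N.\qquad∎$$

Below we use that $b(x)\le\min\{1/2,\ell(x,z)/2\}$ for all $z\in\Gamma$.

**Lemma 15.** Let $\pi,\vartheta\in(0,1]$, $w\in(0,1/4]$ and $\delta\in(0,1/2)$ satisfy
$$\chi(\delta\pi)\le\chi(\pi)/12,\qquad\vartheta\,\pi^{-1/p}\max\{\pi^{1/q},\chi(\pi)\}\le\beta w^\gamma.\tag{14}$$
For every algorithm, some instance of $\mathcal G_{p,q}$ has
$$\mathbb P\Big(r_T\ge\frac{\delta\vartheta\,\pi^{-1/p}\chi(\pi)}{384}\Big)\ge\tfrac14\exp(-cT\pi\vartheta^2w^{\gamma d}).$$

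**Proof.** Let $M=\pi^{-1/p}$. For $f\in[0,1]$, define the upper quantile function
$$Q^f(t)=\frac M4\Big(1+(1-t/\pi)^{1/(1+f)}\Big)\quad\text{for }t<\pi,\qquad Q^f(t)=0\quad\text{for }t\ge\pi.$$
Its $L^p$ norm is at most $1/2$, and we write $\rho(Q^f)$ for its risk. Differentiating in $f$ shows that
$$\tfrac14f\,y(1-y)\le y^{1/(1+f)}-y\le f\qquad(0<y<1).\tag{15}$$

*Step 1: the risk increases with $f$.* Take $\phi\in\mathcal S$ with $\int Q^0\phi\ge\rho(Q^0)-\iota$. We have $\rho(Q^0)\ge M\chi(\pi)/4$ and $Q^0\le\frac M2\mathbb 1_{(0,\pi)}$. For small $\iota>0$, this gives $\int_0^\pi\phi\ge\chi(\pi)/3$.

As $\phi$ is nonincreasing, $\int_0^{\pi/2}\phi\ge\chi(\pi)/6$. By (14), $\int_{\delta\pi}^{\pi/2}\phi\ge\chi(\pi)/12$. By (15), $Q^f-Q^0$ is nonnegative everywhere, and at least $Mf\delta/32$ on $(\delta\pi,\pi/2)$. Letting $\iota\to0$ yields
$$\rho(Q^f)-\rho(Q^0)\ge\delta fM\chi(\pi)/384.\tag{16}$$

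*Step 2: the instances.* For $z\in\Gamma$, let
$$f_z(x)=\vartheta\min\{1,(\|x-z\|/w)^\gamma\},\qquad Q_x=b(x)+Q^{f_z(x)}.$$
These laws lie in $\mathcal M_p$. By (15),
$$b(x)\le Q_x-Q_z\le b(x)+\tfrac14Mf_z(x)\mathbb 1_{(0,\pi)}.$$
The left inequality shows that $z$ is optimal and that $g^*-g\ge b$, which gives (3). By the right inequality and (14), both $g^*-g(x)$ and $W_q(P_x,P_z)$ are at most $\frac34\ell(x,z)$. So the instance belongs to $\mathcal G_{p,q}$. By (16), every point outside $U_z$ has at least the stated regret.

*Step 3: information.* Take $Q_x=b(x)+Q^\vartheta$ as the reference instance. Under $Q^f$, the loss is $0$ with probability $1-\pi$. Otherwise it is $\frac M4(1+e^{-X})$, where $X$ is exponential with rate $1+f$.

For $f\le\vartheta$, put $y=(1+f)/(1+\vartheta)\in[1/2,1]$. The divergence from the law of $Q^\vartheta$ to that of $Q^f$ is
$$\pi(y-1-\log y)\le\pi(1-y)^2\le\pi\vartheta^2.$$
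Apply Lemma 14(ii) with $I=\pi\vartheta^2$. ∎

**Proof of Theorem 11.** (a) Write $\chi(t)\le At^a$ with $A\ge1$. Since $\chi(t)/t^a$ is also bounded below, the first condition in (14) holds for all $\pi$ with a small fixed $\delta$.

Let $a'=a-1/\max\{p,q\}>0$, and let $\epsilon_0$ be a small constant. For $\epsilon\le\epsilon_0$, take
$$\pi\in\{1,(\epsilon/\epsilon_0)^{1/a'}\},\qquad\vartheta=\epsilon\,\pi^{1/p-a},\qquad\beta w^\gamma=A\epsilon\,\pi^{1/q-a}.$$
Then $\vartheta\le\epsilon_0$ and $\beta w^\gamma\le A\epsilon_0$, so these values are admissible. The second condition in (14) holds because $\chi(\pi)\le A\pi^{1/q}$.

Lemma 15 gives a regret of at least $\epsilon/c$, with
$$\pi\vartheta^2w^{\gamma d}\le c\,\epsilon^{d+2}\,\pi^{1+2/p-2a-d(a-1/q)}.$$
For the better of the two values of $\pi$, the right-hand side is at most $c\epsilon^s$. Rescaling $\epsilon$ proves (a).

(b) The supremum that defines $\mathcal R(n)$ is attained at some $\pi\in[1/n,1]$. Let $\delta=12^{-(d+2)}$ and $c_0=\min\{1,\beta4^{-\gamma}\}$.

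Suppose first that $\delta\pi\ge1/n$. The maximality of $\pi$ gives $\chi(\delta\pi)\le\chi(\pi)/12$. Apply Lemma 15 with $\vartheta=\beta w^\gamma=c_0(n\pi)^{-1/(d+2)}$. The regret is at least $\mathcal R(n)/c$, and $\pi\vartheta^2w^{\gamma d}\le c/n$.

Suppose now that $\delta\pi<1/n$. Then $\mathcal R(n)\le\chi(\pi)\le\chi(1/n)/\delta$. Take $w=1/4$, $\vartheta=c_0/2$, $f_z$ as in Lemma 15, and
$$Y_x=b(x)+f_z(x)\,\mathrm{Ber}(1/n).$$
Since $Y_z=0$ and $b(x)\le Y_x\le\min\{1,\ell(x,z)\}$, these instances belong to $\mathcal G_{\infty,\infty}$. Outside $U_z$, the regret is at least $\vartheta\chi(1/n)$.

With probability $(1-1/n)^T\ge e^{-2T/n}$, all the Bernoulli variables vanish, and the run then does not depend on $z$. On this event, the recommendation misses one of any two disjoint balls $U_z$ with conditional probability at least $1/2$. ∎

**Proof of Proposition 13.** Let $\beta w^\gamma=2\epsilon$ and $m=c_\tau\epsilon^{\alpha/2}$, and set
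$$Y_x=\tfrac12-b(x)+\epsilon\,\mathrm{Ber}(1-\tau\pm m).$$
Instance $z$ uses the plus sign on $U_z$ and the minus sign elsewhere. The reference instance uses the minus sign everywhere.

The $\tau$-quantile is the upper atom for the plus sign, and the lower atom for the minus sign. Between the two atoms $|F-\tau|=m$, and elsewhere $F\in\{0,1\}$. So all these laws belong to the set of Section 6.

Under instance $z$, the gap $g^*-g(x)$ equals $b(x)+\epsilon\mathbb 1\{x\notin U_z\}$. This quantity bounds $W_\infty(P_x,P_z)$ and is at most $\ell(x,z)$. Hence (2), (3) and (4) hold. The two Bernoulli parameters lie in $[c_\tau,1-c_\tau]$, so their divergence is at most $cm^2\le c\epsilon^\alpha$. Lemma 14(ii) concludes the proof. ∎

## References

- P. Bartlett, V. Gabillon, M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.
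- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- Y. Feng, W. Luo, Y. Huang, T. Wang. A Lipschitz bandits approach for continuous hyperparameter optimization. arXiv:2302.01539, 2023.
- C. Fröhlich, R. Williamson. Risk measures and upper probabilities: coherence and stratification. *JMLR*, 2024.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NIPS*, 2015.
- J. Hosking, J. Wallis. *Regional Frequency Analysis*. Cambridge University Press, 1997.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
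- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.
- S. Lu, G. Wang, Y. Hu, L. Zhang. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. *ICML*, 2019.
- R. Munos. From bandits to Monte-Carlo tree search. *Foundations and Trends in Machine Learning*, 2014.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Torossian, A. Garivier, V. Picheny. X-armed bandits: optimizing quantiles, CVaR and other risks. *ACML*, 2019. arXiv:1904.08205.
- Y. Wang, F. Gao. Deviation inequalities for an estimator of the conditional value-at-risk. *Operations Research Letters*, 2010.
- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
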